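# NAG-GS with Random Step Sizes: A Sharp $k^{-4/3}$ Rate without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

NAG-GS is a semi-implicit momentum method. With step sizes $2/(k+2)$, its last iterate converges at the rate $O(1/k)$ on nonsmooth strongly convex functions. We study what happens when each step size is multiplied by an independent exponential random variable of mean one. In dimension $n$, from a random starting state, the expected objective gap becomes $O((n\log k)^{1/3}k^{-4/3})$ for every strongly convex function whose subgradients are bounded along the iterates. With a noisy oracle, only the noise variance remains in the $1/k$ term. We prove a lower bound of order $n^{1/3}k^{-4/3}$ for the same method. After logarithmic averaging over $k$, the two bounds agree up to an absolute constant. We also construct a function on $\mathbb R^4$ for which the deterministic schedule stays at order $1/k$ from an open set of starting states. The upper bound rests on an entropy argument, which is available because a Gauss–Seidel step changes volume by a factor independent of the objective.

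## 1 Introduction

Subgradient methods with momentum are cheap, and their step sizes can be fixed before the run. On a nonsmooth strongly convex function, their usual guarantee is an objective gap of order $1/k$. This order cannot be improved when the dimension may grow with $k$ [1]. That lower bound does not apply to runs that are much longer than the dimension.

Leplat et al. [2] study NAG-GS, a method built on the Gauss–Seidel discretization of Luo and Chen [3]. They prove an $O(1/k)$ bound for its last iterate. The Gauss–Seidel ordering has a consequence that their analysis does not use. One iteration multiplies every volume in the state space by a factor that does not depend on the objective, even when the subgradient is discontinuous. An ordinary subgradient step has no such property: near a kink, it can send different points to the same place.

In this paper, we turn this property into a faster rate. We keep the update unchanged and draw the step sizes at random, with the same means as in [2]. The method still makes one oracle call per iteration and stores two vectors. Its schedule depends on neither the dimension nor the length of the run.

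Three questions guide the analysis. Do random steps improve the rate on every strongly convex function in finite dimension? If so, how does the rate depend on $k$ and $n$? Could the deterministic schedule already give the same improvement? We find that the rate is $n^{1/3}k^{-4/3}$, and that the deterministic schedule remains at $1/k$ even in dimension four.

### 1.1 Related work

**NAG-GS and quasi-monotone methods.** When the damping equals the strong-convexity parameter, NAG-GS is the strongly convex form, due to Wilson, Recht and Jordan [4], of the quasi-monotone method of Nesterov and Shikhman [5]. The nonsmooth strongly convex guarantees in [2, 4] have order $1/k$. We start from the energy inequality of [2, 3] and retain a Bregman distance that it discards.

**Random step sizes.** The closest work is that of He and Zhang [6]. They obtain rates $O(k^{-4/3})$ and $O(k^{-3/2})$ for randomized Heavy-Ball schedules on smooth convex functions. As in the randomized midpoint method [7], a gradient evaluated at a random time gives an unbiased estimate of a line integral. Our estimate (9) uses this mechanism. They control the remaining error through the Lipschitz continuity of the gradient, which we do not have. Exponential clocks also appear in continuized acceleration [8], and random steps accelerate gradient descent on smooth separable functions [9].

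**Nonsmooth problems in finite dimension.** Cutting-plane methods converge linearly in fixed dimension, but keep a state of quadratic size; see [1, 10]. Randomized smoothing [11] creates its own variance, so its strongly convex bounds retain a $1/k$ term in the number of oracle calls. For the last iterate of the plain subgradient method, the dimension determines a logarithmic factor [12]. For NAG-GS with random steps, it changes the exponent.

**Entropy and rotating trajectories.** Bounding the drift of a random walk by its entropy is an established idea in probability [13]. Our use of entropy increments, together with an inequality like (6), follows [14]. The deterministic example prescribes a rotating trajectory and then builds a convex function around it, as Goujaud, Taylor and Dieuleveut [15] do for Heavy-Ball cycles.

### 1.2 Contributions

1. For random steps, we prove the last-iterate bound
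$$
\frac{4\sigma^2}{\mu k}+O\!\left(\frac{G^2}{\mu}\,\frac{(n\log k)^{1/3}}{k^{4/3}}\right),
$$
where $G$ bounds the oracle directions and $\sigma^2$ bounds their variance.
2. We show that both exponents in $n^{1/3}k^{-4/3}$ are sharp for this method. On a logarithmic average over the iterations, we determine its worst-case error up to an absolute constant.
3. We give one objective and one initial distribution for which the deterministic schedule has error at least $c/k$, while the random schedule has expected error $O(k^{-4/3}\log^{1/3}k)$.

Section 2 defines the method. Section 3 gives the upper bound, and Section 4 states the two lower bounds. The appendices contain the remaining proofs.

## 2 Formulation of NAG-GS with random steps

### 2.1 Semi-implicit update

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, with minimizer $x^*$. With damping $\gamma_k\equiv\mu$, the NAG-GS update is
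$$
x_{k+1}=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad
v_{k+1}=\frac{v_k+\alpha_k(x_{k+1}-g_{k+1}/\mu)}{1+\alpha_k},
\tag{1}
$$
where $g_{k+1}$ is the oracle direction at $x_{k+1}$. Put $h_k=2/(k+2)$. The *deterministic schedule* of [2] is $\alpha_k=h_k$. The *random schedule* is
$$
\boxed{\alpha_k=h_ka_k,\qquad a_0,a_1,\ldots\ \text{independent exponential variables of mean }1.}
\tag{2}
$$
These steps are unbounded, but both updates in (1) are convex combinations for every $\alpha_k>0$.

### 2.2 Oracle and initialization

We write $g_{k+1}=g(x_{k+1},\xi_k)$, where $g$ is Borel and the $\xi_k$ are identically distributed. The variables $x_0$, $v_0$, $a_k$ and $\xi_k$ are all independent. We make two assumptions.

**(A1)** The conditional mean $s_{k+1}=\mathbb E[g_{k+1}\mid x_{k+1}]$ belongs to $\partial f(x_{k+1})$. Almost surely,
$$
\|g_{k+1}\|\le G,\qquad \mathbb E[\|g_{k+1}-s_{k+1}\|^2\mid x_{k+1}]\le\sigma^2 .
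$$

**(A2)** Each of $x_0$ and $v_0$ is uniform on a ball of radius $\delta G/\mu$, where $0<\delta\le1$. Both balls lie within distance $G/\mu$ of $x^*$.

For example, let $f=\frac\mu2\|\cdot\|^2+H$, where $H$ is convex and has unbiased stochastic subgradients of norm at most $M$. The ball of radius $M/\mu$ around the origin contains $x^*$ and is preserved by (1). Drawing $x_0$ and $v_0$ from this ball gives (A1)–(A2) with $G=2M$ and $\delta=1/2$. This covers the hinge-loss and absolute-loss objectives in [2], with independently sampled batches.

### 2.3 Scope of the analysis

Table 1 lists the results for exact subgradients, in units of $G^2/\mu$.

*Table 1: Last-iterate objective gap of NAG-GS.*

| Schedule | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $1/k$, from [2] | $1/k$, already for $n=4$ |
| Random | $(n\log(k/\delta))^{1/3}k^{-4/3}$ | $n^{1/3}k^{-4/3}$, averaged over $[k,6k]$ |
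| Random, logarithmic average | $n^{1/3}k^{-4/3}$ | $n^{1/3}k^{-4/3}$ |

Throughout, $c$ and $C$ are positive absolute constants, as are the constants in $O(\cdot)$ and $\lesssim$.

## 3 Convergence with random steps

### 3.1 Main result

**Theorem 3.1 (Rate with random steps).** *Assume (A1)–(A2) and use the schedule (2). For every $k\ge2$,*
$$
\mathbb E[f(x_k)-f(x^*)]\le\frac{4\sigma^2}{\mu k}+\frac{CG^2}{\mu}\,\frac{\bigl(n\log(k/\delta)\bigr)^{1/3}}{k^{4/3}}.
\tag{3}
$$
*If $\sigma=0$, then also*
$$
\limsup_{K\to\infty}\frac1{\log K}\sum_{k=1}^K\frac{k^{4/3}\,\mathbb E[f(x_k)-f(x^*)]}{k}\le\frac{Cn^{1/3}G^2}{\mu}.
\tag{4}
$$

**How to read the bound.** The second term in (3) is the classical quantity $G^2/(\mu k)$ multiplied by $C(n\log(k/\delta)/k)^{1/3}$. The gain therefore begins once $k$ exceeds the dimension, up to a logarithmic factor. Noise and nonsmoothness, which enter the bound of [2] through a single constant, now appear at different orders. Only a little randomness is needed at the start, since $\delta$ enters through a logarithm.

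For the proof, we translate and rescale so that $\mu=G=1$, $x^*=0$ and $f(x^*)=0$. Strong convexity gives $\|x_k\|\le\|s_k\|\le1$ for $k\ge1$, and then (1) gives $\|v_k\|\le2$.

### 3.2 Entropy bound

The step $a_k$ is independent of the old state $z_k=(x_k,v_k)$. We show that it is also nearly independent of the new state. Let $Q_k$ be the product of the laws of $(a_k,\xi_k)$ and $z_{k+1}$. Let $I_k$ be their mutual information, that is, the relative entropy of their joint law with respect to $Q_k$.

**Lemma 3.2 (Entropy bound).** *Every $z_k$ has a density, and*
$$
\sum_{k=0}^{K-1}I_k\le2n\log(2/\delta)+4n\log(K+1).
\tag{5}
$$
*For every function $X$ of $(a_k,\xi_k,z_{k+1})$ that is square-integrable under both laws,*
$$
|\mathbb EX-\mathbb E_{Q_k}X|^2\le2I_k\,(\mathbb EX^2+\mathbb E_{Q_k}X^2).
\tag{6}
$$

The proof is in Appendix A. Thus $I_k$ is typically at most of order $n/k$. The dimension enters the upper bound only here.

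### 3.3 Lyapunov estimate

Define
$$
e_k=\mathbb E\bigl[f(x_k)+\tfrac12\|v_k\|^2\bigr],\qquad
B_k=f(x_k)-f(x_{k+1})-\langle s_{k+1},x_k-x_{k+1}\rangle\ge0 .
$$

**Lemma 3.3 (One-step bound).** *For $k\ge1$, we have $e_k=O(h_k)$ and*
$$
e_{k+1}\le(1-h_k)e_k+h_k^2\sigma^2+\tfrac12h_k^2\,\mathbb E[a_k^2\|s_{k+1}\|^2]-\mathbb EB_k+O(h_k^{5/2}).
\tag{7}
$$

Discarding $B_k$ gives the rate $1/k$. We will show that, on average, $B_k$ compensates for almost all of the term preceding it.

It is convenient to use the convex $1$-Lipschitz function
$$
F(x)=\inf_u\{f(u)+\|x-u\|\}.
$$
Since $\|s_k\|\le1$, we have $f(x_k)+\langle s_k,\cdot-x_k\rangle\le F\le f$. Hence $F(x_k)=f(x_k)$ and $s_k\in\partial F(x_k)$ for $k\ge1$. By Lemma 3.2, $F$ is almost surely differentiable at every iterate. Elsewhere, $\nabla F$ denotes its subgradient of least norm.

Set $w_k=v_k-x_k$ and $d_k=h_kw_k$. Seen from $z_k$, the next iterate lies on the line $x_k+td_k$. Define
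$$
J(x,d)=\int_0^\infty e^{-t}\bigl(F(x+td)-F(x)\bigr)\,dt,\qquad
m(x,d)=\int_0^\infty te^{-t}\nabla F(x+td)\,dt,
$$
and write $J_k$ and $m_k$ for their values at $(x_k,d_k)$. Note that $|J_k|\le\|d_k\|$ and $\|m_k\|\le1$.

Seen from $z_{k+1}$, the previous iterate lies on a parabola. Indeed, solving (1) backward gives
$$
x_k=x_{k+1}-a_kh_kw_{k+1}-a_k^2b_k,\qquad b_k=h_k^2(g_{k+1}+w_{k+1}).
\tag{8}
$$
Define
$$
\psi_k(r)=F(x_{k+1}-rh_kw_{k+1}-r^2b_k),\qquad
S_k=\int_{(0,a_k)}(a_k-r-1)\,\psi_k''(dr).
$$
Since $F$ is a supremum of affine functions with slopes of norm at most one, $\psi_k(r)+\|b_k\|r^2$ is convex. Thus $\psi_k''$ is a locally finite signed measure.

**Lemma 3.4 (Forward and backward estimates).** *For $k\ge1$,*
$$
\mathbb EB_k\ge\mathbb E[J_{k+1}-J_k]+h_k^2\,\mathbb E\langle m_{k+1},s_{k+1}\rangle-O\bigl(h_k^2\sqrt{I_k}+h_k^{5/2}\bigr),
\tag{9}
$$
$$
\begin{aligned}
\mathbb EB_k={}&\mathbb E\bigl[\langle s_{k+1},d_{k+1}\rangle-\langle s_k,d_k\rangle\bigr]-h_k^2\,\mathbb E\langle m_k,s_k\rangle\\
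&+h_k^2\,\mathbb E[a_k^2\|s_{k+1}\|^2]+\mathbb ES_k+O(h_k^{5/2}).
\end{aligned}
\tag{10}
$$

Lemmas 3.3 and 3.4 are proved in Appendix B. The quantity $\langle m_k,s_k\rangle$ measures the correlation between successive subgradients, which is where smoothness would normally be used. It appears with opposite signs in (9) and (10), so it telescopes when we average them.

It remains to control $S_k$. Its mean under $Q_k$ is zero, but it can be large when a step crosses a kink at high speed. Appendix C treats these crossings separately and proves the following lemma.

**Lemma 3.5 (Backward remainder).** *There are numbers $\bar N_k>0$ with $\sum_{k=K}^{2K-1}\bar N_k=O(1/K)$ for all $K\ge1$, such that the following holds. For every $\Lambda>0$, there are numbers $W_k=O(h_k^{3/2})$ satisfying*
$$
|\mathbb ES_k-(W_{k+1}-W_k)|\lesssim\sqrt{\Lambda\bar N_kI_k}+\frac{h_k^2\bar N_k}{\Lambda}+h_k^{5/2}
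\tag{11}
$$
*whenever $k\ge1$ and $h_k^2\le\Lambda$. The constants do not depend on $\Lambda$.*

### 3.4 Proof of the rate

Fix $K=2^j$, and put
$$
\mathcal I_j=\sum_{k=K}^{2K-1}I_k,\qquad\varepsilon=\Bigl(\frac{1+\mathcal I_j}{K}\Bigr)^{1/3}.
$$
Suppose first that $\varepsilon\le1$, and take $\Lambda=h_K^2/\varepsilon$. Insert the average of (9) and (10) into (7), and use (11). For $K\le k<2K$, this gives
$$
e_{k+1}\le(1-h_k)e_k+h_k^2\sigma^2+c_k-c_{k+1}+Cr_k,
\tag{12}
$$
where
$$
\begin{aligned}
2c_k&=\mathbb E\bigl[J_k+\langle s_k,d_k\rangle+h_k^2\langle m_k,s_k\rangle\bigr]+W_k,\\
r_k&=\sqrt{\Lambda\bar N_kI_k}+h_k^2\bar N_k/\Lambda+h_k^2\sqrt{I_k}+h_k^{5/2}.
\end{aligned}
$$
Since $e_k=O(h_k)$ and $f(x)\ge\|x\|^2/2$, we have $\mathbb E\|d_k\|=O(h_k^{3/2})$. Hence $c_k=O(K^{-3/2})$. By the Cauchy–Schwarz inequality,
$$
\sum_{k=K}^{2K-1}r_k\lesssim\frac\varepsilon K+\frac\varepsilon K+\frac{\varepsilon^{3/2}}K+K^{-3/2}\lesssim\frac\varepsilon K .
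$$

The weights $A_k=k(k+1)$ satisfy $A_{k+1}(1-h_k)=A_k$ and $A_{k+1}h_k^2\le4$. Multiply (12) by $A_{k+1}$ and sum. After summation by parts, the terms $c_k-c_{k+1}$ contribute $O(K^{1/2})=O(K\varepsilon)$. Therefore
$$
A_ke_k\le A_Ke_K+4\sigma^2(k-K)+CK\varepsilon,\qquad K\le k\le2K.
$$
If $\varepsilon>1$, the same inequality follows from $e_k=O(h_k)$. Adding over the dyadic blocks gives
$$
k(k+1)e_k\le4\sigma^2k+C\sum_{2^j\le k}2^{2j/3}(1+\mathcal I_j)^{1/3}.
\tag{13}
$$
By (5), every $1+\mathcal I_j$ in this sum is $O(n\log(k/\delta))$. This proves (3).

If $\sigma=0$, then (13), Hölder's inequality and (5) give, for any $K\ge2$,
$$
\sum_{k\le K}k^{1/3}e_k\lesssim\sum_{2^j\le K}(1+\mathcal I_j)^{1/3}\lesssim(\log K)^{2/3}\bigl(n\log(K/\delta)\bigr)^{1/3}.
$$
This proves (4). ∎

## 4 Lower bounds

### 4.1 Random steps

The hard function is a translate of the classical regularized maximum of the coordinates.

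**Theorem 4.1 (Sharpness).** *Let $n\ge2$ and*
$$
f(x)=\max_ix^{(i)}-\frac1n\sum_ix^{(i)}+\frac12\|x\|^2 .
$$
*Use exact subgradients, $\mu=1$, the schedule (2), and independent $x_0,v_0$ uniform on the unit ball. If $K\ge2$ and $K\ge Cn\log^3K$, then*
$$
\frac1K\sum_{k=K}^{6K}\mathbb E[f(x_k)-f(x^*)]\ge c\,n^{1/3}K^{-4/3}.
$$

The proof, in Appendix D, shows that the largest coordinate must change often, and that these changes add energy on average. The example satisfies (A1)–(A2) with $G=2$, $\sigma=0$ and $\delta=1/2$. Summing over the disjoint windows with $K=7^j$ and rescaling gives the next statement.

**Corollary 4.2 (Exact order).** *For every $n\ge2$, the supremum of the left side of (4), over all instances of (A1)–(A2) with $\sigma=0$, lies between $cn^{1/3}G^2/\mu$ and $Cn^{1/3}G^2/\mu$.*

### 4.2 Deterministic steps

Theorem 3.1 uses finite dimension, a random start and random steps. The first two alone do not improve the rate of [2].

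**Theorem 4.3 (The rate $1/k$ in dimension four).** *There are a convex Lipschitz function $H:\mathbb R^4\to\mathbb R$ and a nonempty open set $\mathcal U\subset\mathbb R^4\times\mathbb R^4$ with the following property. For $f=H+\frac12\|\cdot\|^2$ and every $(x_0,v_0)\in\mathcal U$, the iteration (1) with exact subgradients, $\mu=1$ and $\alpha_k=2/(k+2)$ satisfies*
$$
f(x_k)-f(x^*)\ge c/k\qquad\text{for all sufficiently large }k.
$$

The construction is in Appendix E. Draw $(x_0,v_0)$ uniformly from a product of two small equal balls inside $\mathcal U$. Then (A1)–(A2) hold for suitable $G$ and $\delta$. For this objective and this initialization, randomizing the steps changes the error from order $1/k$ to $O(k^{-4/3}\log^{1/3}k)$.

## 5 Discussion and conclusion

The $O(1/k)$ guarantee for NAG-GS is attained in constant dimension, on a trajectory that stays synchronized with the deterministic schedule. Random steps rule this out. Since the update contracts volume at a known rate, the state can retain only a limited amount of information about the step just taken. The resulting worst-case order is $n^{1/3}k^{-4/3}$.

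The sharpness statements concern this method and are not oracle lower bounds. The constant in (3) has not been optimized, and we report no numerical experiments. Our assumptions are also stronger than those of [2]: we use $\gamma_0=\mu$, a random starting state, and an almost sure bound on the oracle directions.

We do not know whether the logarithm in (3) can be removed at every $k$. Theorem 4.3 also leaves open whether a different deterministic schedule can match the random one.

## Appendix A. Proof of the entropy bound

Fix $(a_k,\xi_k)$. The map $(x_k,v_k)\mapsto(x_{k+1},v_k)$ is linear, with determinant $(1+\alpha_k)^{-n}$. For fixed $x_{k+1}$, the map $v_k\mapsto v_{k+1}$ is a translation followed by multiplication by $(1+\alpha_k)^{-1}$. By Fubini's theorem, $z_k\mapsto z_{k+1}$ is a Borel bijection that multiplies Lebesgue measure by $(1+\alpha_k)^{-2n}$. No continuity of $g$ is needed.

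It follows that every $z_k$ has a density. Write $\operatorname{Ent}$ for differential entropy. Since $(a_k,\xi_k)$ is independent of $z_k$,
$$
\operatorname{Ent}(z_{k+1}\mid a_k,\xi_k)=\operatorname{Ent}(z_k)-2n\,\mathbb E\log(1+\alpha_k).
$$
The entropy of $z_{k+1}$ is at least this conditional entropy, and $z_{k+1}$ is bounded. By induction, all these entropies are finite. Hence
$$
I_k=\operatorname{Ent}(z_{k+1})-\operatorname{Ent}(z_{k+1}\mid a_k,\xi_k)
\le\operatorname{Ent}(z_{k+1})-\operatorname{Ent}(z_k)+2nh_k .
$$
The state $z_K$ lies in a product of two balls of radius $2$, so $\operatorname{Ent}(z_K)-\operatorname{Ent}(z_0)\le2n\log(2/\delta)$. Also $\sum_{k<K}h_k\le2\log(K+1)$. This gives (5).

Let $p$ and $q$ be the densities of the joint law and of $Q_k$ with respect to a common measure. The Cauchy–Schwarz inequality gives
$$
\Bigl|\int X(p-q)\Bigr|^2\le2\int X^2(p+q)\cdot\int(\sqrt p-\sqrt q)^2 .
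$$
The last integral is at most $\int p\log(p/q)=I_k$, because $\log(p/q)\ge2(1-\sqrt{q/p})$. This gives (6). ∎

## Appendix B. Proofs of the Lyapunov estimates

Fix $k\ge1$ and omit this index. A superscript $+$ denotes the index $k+1$, and we write $y=x_{k+1}$ and $g=g_{k+1}$. The symbol $O_a(X)$ denotes a quantity bounded by $X$ times an absolute polynomial in $a=a_k$. We write $\varrho$ for any scalar or vector that is
$$
O_a\bigl(h^2(\|x\|+\|v\|+h)\bigr).
$$

### B.1 Proof of the one-step bound

Strong convexity gives $f(y)\le\langle s^+,y\rangle-\frac12\|y\|^2$. Since $y-x=\alpha(v-y)$,
$$
(1+\alpha)f(y)-f(x)\le-B+\alpha\langle s^+,v\rangle-\tfrac\alpha2\|y\|^2 .
$$
Convexity of the squared norm gives $(1+\alpha)\|v^+\|^2\le\|v-\alpha g\|^2+\alpha\|y\|^2$. Adding half of this inequality, we obtain
$$
(1+\alpha)\bigl(f(y)+\tfrac12\|v^+\|^2\bigr)\le f(x)+\tfrac12\|v\|^2-B+\tfrac{\alpha^2}2\|g\|^2+\alpha\langle s^+-g,v\rangle .
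$$
Divide by $1+\alpha$ and take expectations. The last term has mean zero given $(z_k,a)$. Moreover, $\mathbb E(1+\alpha)^{-1}\le1-h+2h^2$ and $e_k\le3$. Dropping $B$ gives $e_{k+1}\le(1-h)e_k+7h^2$. Summing with the weights $k(k+1)$ yields $e_k\le28/(k+1)$.

Since $a$ is independent of $z_k$, it follows that
$$
\mathbb E\|d\|=O(h^{3/2}),\qquad\mathbb E\|\varrho\|=O(h^{5/2}).
$$
Now keep $B$. We have $B\le2\|y-x\|\le2a\|d\|$, so $B/(1+\alpha)=B+\varrho$. Also $h^2e_k=O(h^3)$ and $\mathbb E[a^2\|g\|^2]\le\mathbb E[a^2\|s^+\|^2]+2\sigma^2$. This proves (7). ∎

### B.2 Description of one step

Put $\tau=a/(1+\alpha)$. The update (1) reads
$$
y=x+\tau d,\qquad(1+\alpha)w^+=\frac{w}{1+\alpha}-\alpha g.
$$
These relations give (8). Together with $0\le h-h^+\le h^2/2$, they also give
$$
hw^+=d-h^2ag+\varrho,\qquad d^+=hw^++\varrho,\qquad b=h^2g+\varrho .
\tag{14}
$$
In particular, $d^+-d=O_a(h^2)$.

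The density of $\tau$ is $(1-ht)^{-2}e^{-t/(1-ht)}$ on $[0,1/h)$. On $[0,1/(2h)]$, it differs from $e^{-t}$ by $O(h(t+t^2)e^{-t})$. Beyond $1/(2h)$, the integral of $1+t$ is $O(h)$ under both laws, because $\tau\le a$. Thus, if $V$ and $M$ are determined by $z_k$ and $|V(t)|\le M(1+t)$, then
$$
\mathbb E[V(\tau)\mid z_k]=\int_0^\infty e^{-t}V(t)\,dt+O(hM).
\tag{15}
$$
When $M=O(\|d\|)$, the expected error is $O(h^{5/2})$.

### B.3 Proof of the forward estimate

Let $\phi(t)=F(x+td)-F(x)$, so that $B=\tau\phi'(\tau)-\phi(\tau)$. Integration by parts and Fubini's theorem give
$$
\int_0^\infty e^{-t}(t\phi'-\phi)\,dt=\int_0^\infty(t-2)e^{-t}\phi\,dt=\int_0^\infty e^{-t}J(x+td,d)\,dt-J(x,d).
$$
Applying (15) to the first and last expressions, we get
$$
\mathbb EB=\mathbb E[J(y,d)-J(x,d)]+O(h^{5/2}).
\tag{16}
$$
The function $J(y,\cdot)$ is convex and has subgradient $m^+$ at $d^+$. By (14),
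$$
J(y,d)\ge J^++h^2a\langle m^+,g\rangle+\varrho .
$$

The pair $(y,\xi_k)$ has the same distribution under $Q_k$ as under the true law, because $\xi_k$ is independent of $y$. Hence $\|g\|\le1$ under both laws. Since $m^+$ is a function of $z_{k+1}$, we have $\mathbb E_{Q_k}[a\langle m^+,g\rangle]=\mathbb E\langle m^+,s^+\rangle$. By (6), the true expectation differs from this by $O(\sqrt{I_k})$. This proves (9). ∎

### B.4 Proof of the backward estimate

We have $\psi(0)=F(y)$ and $\psi(a)=F(x)$. Since $F$ is differentiable at both points,
$$
\psi'(0)=-\langle s^+,hw^+\rangle,\qquad\psi'(a)=-\langle s,hw^++2ab\rangle .
$$
Taylor's formula, (8) and (14) now give
$$
\begin{aligned}
S&=[\psi(a)-\psi(0)-a\psi'(0)]-[\psi'(a)-\psi'(0)]\\
&=B-a^2\langle s^+,b\rangle-\langle s^+,hw^+\rangle+\langle s,hw^++2ab\rangle\\
&=B-h^2a^2\langle s^+,g\rangle-\langle s^+,d^+\rangle+\langle s,d\rangle+h^2a\langle s,g\rangle+\varrho .
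\end{aligned}
$$
Conditioning on $(z_k,a)$ replaces the two explicit occurrences of $g$ by $s^+$. Finally, $a=\tau+O_a(h)$ and $s^+=\nabla F(x+\tau d)$, so (15) gives $\mathbb E[a\langle s,s^+\rangle]=\mathbb E\langle s,m\rangle+O(h)$. This proves (10). ∎

## Appendix C. Proof for the backward remainder

We keep the notation of Appendix B.

### C.1 Curvature along a line

For any point $x$ and direction $d$, let $\nu_{x,d}$ be the second derivative of $t\mapsto F(x+td)$. It is a nonnegative measure of mass at most $2\|d\|$. With $\kappa(t)=1/(1+t^2)$, define
$$
N(x,d)=\int_{\mathbb R}\kappa\,d\nu_{x,d}=\int_{\mathbb R}\kappa''(t)F(x+td)\,dt,\qquad
\omega(x,d)=\frac{N(x,d)}{\Lambda+N(x,d)} .
$$
The second formula shows that $N$ is $O(1)$-Lipschitz in $(x,d)$. Hence $\omega$ is $O(1/\Lambda)$-Lipschitz. The first formula and the inequality $\kappa(t-r)\le2(1+r^2)\kappa(t)$ give
$$
\nu_{x,d}([-r,r])\le(1+r^2)N(x,d),\qquad N(x+rd,d)\le2(1+r^2)N(x,d).
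\tag{17}
$$
Since $|\kappa'|\le\kappa$ and $|\kappa''|\le2\kappa$, the first two derivatives of $r\mapsto N(x+rd,d)$ are bounded by twice its value. Consequently,
$$
\Bigl|\frac{\partial^i}{\partial r^i}\,\omega(x+rd,d)\Bigr|\lesssim(1+r^2)\frac{N(x,d)}\Lambda,\qquad i=0,1,2 .
\tag{18}
$$

At the current step, write $N=N(x,d)$ and $N^+=N(y,d^+)$, and set $\bar N_k=\mathbb EN+h^2$. By (17) and the Lipschitz property,
$$
N(y,d)+N^+=O_a(N+h^2).
\tag{19}
$$

To sum the $\bar N_k$, define
$$
u(x,d)=-\int_{\mathbb R}\kappa'(t)F(x+td)\,dt,\qquad U(x,d)=u(x,d)-N(x,d).
$$
The function $U$ is $O(1)$-Lipschitz, and $|U(x,d)|\lesssim\|d\|$. Since $\partial_ru(x+rd,d)=N(x+rd,d)$, integration by parts gives
$$
\int_0^\infty e^{-r}U(x+rd,d)\,dr=u(x,d)=U(x,d)+N(x,d).
$$
By (15) and $d^+-d=O_a(h^2)$,
$$
\mathbb EN=\mathbb E[U(y,d^+)-U(x,d)]+O(h^2).
$$
Summing over $K\le k<2K$ gives $\sum\bar N_k\lesssim K^{-3/2}+K^{-1}$, as required.

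### C.2 The part with small curvature

Split $S=S^{\rm small}+S^{\rm large}$ by inserting the factors $1-\omega(y-rd^+,d^+)$ and $\omega(y-rd^+,d^+)$ into its defining integral.

These factors and $\psi$ depend only on $(z_{k+1},\xi_k)$. The following pointwise bounds hold under both the true law and $Q_k$. We have $\|b\|\le4h^2$ and $\|hw^+-d^+\|\le2h^2$. Thus the convex function $\hat\psi(r)=\psi(r)+\|b\|r^2$ satisfies
$$
|\hat\psi(r)-F(y-rd^+)|\lesssim h^2(1+r^2).
$$
By convexity,
$$
\hat\psi''((0,a))\le\hat\psi(a+1)-\hat\psi(a)-\hat\psi(0)+\hat\psi(-1)\le\nu_{y,d^+}([-a-1,1])+O_a(h^2).
$$
Hence the total variation of $\psi''$ on $(0,a)$ is $O_a(N^++h^2)$. By (17), applied at $y-rd^+$,
$$
1-\omega(y-rd^+,d^+)\le\frac{2(1+r^2)\Lambda}{\Lambda+N^+}.
$$
Since $h^2\le\Lambda$, we conclude that $S^{\rm small}=O_a(\min\{\Lambda,N^++h^2\})$. By (19), its second moment is $O(\Lambda\bar N_k)$ under both laws.

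Under $Q_k$, the variable $a$ is exponential and independent of $(z_{k+1},\xi_k)$. Since
$$
\int_r^\infty(a-r-1)e^{-a}\,da=0,
$$
Fubini's theorem gives $\mathbb E_{Q_k}S^{\rm small}=0$. Therefore (6) yields
$$
|\mathbb ES^{\rm small}|\lesssim\sqrt{\Lambda\bar N_kI_k}.
\tag{20}
$$

### C.3 The part with large curvature

We show that this part telescopes up to a small error. Put $\Delta=h^2(N+h^2)/\Lambda$.

*Replacing the parabola by its chord.* Let $\tilde d=d/(1+\alpha)$, so that $x=y-a\tilde d$. Let $\psi_0(r)=F(y-r\tilde d)$. By (8),
$$
\psi(r)=F\bigl(y-r\tilde d+r(a-r)b\bigr).
$$
Thus $D=\psi-\psi_0$ vanishes at $0$ and $a$, and is $O_a(h^2)$ between them. Its endpoint derivatives are $a\langle s^+,b\rangle$ and $-a\langle s,b\rangle$. With $q(r)=(a-r-1)\omega(y-rd^+,d^+)$, two integrations by parts and (18)–(19) give
$$
\int_{(0,a)}q\,D''(dr)=[qD']_0^a+\int_0^aq''D\,dr=O_a(\Delta).
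$$
We may therefore replace $\psi''$ by $\psi_0''$ in $S^{\rm large}$.

The mass of $\psi_0''$ on $(0,a)$ is $\nu_{x,d}((0,\tau))/(1+\alpha)=O_a(N)$. The directions $d$, $\tilde d$ and $d^+$ differ by $O_a(h^2)$. Hence replacing $\omega(y-rd^+,d^+)$ by $\omega(y-r\tilde d,d)$ costs another $O_a(\Delta)$. The substitution $t=(a-r)/(1+\alpha)$ then gives
$$
S^{\rm large}=\int_{(0,\tau)}\Bigl(t-\frac1{1+\alpha}\Bigr)\omega(x+td,d)\,\nu_{x,d}(dt)+O_a(\Delta)=T(\tau)+\varrho+O_a(\Delta),
$$
where $T(r)=\int_{(0,r)}(t-1)\,\omega(x+td,d)\,\nu_{x,d}(dt)$.

*Telescoping along the line.* Define
$$
W(x,d)=\int_{(0,\infty)}e^{-t}\omega(x+td,d)\,\nu_{x,d}(dt),\qquad W_k=\mathbb EW(x_k,d_k).
$$
Then $0\le W(x,d)\le2\|d\|$, so $W_k=O(h_k^{3/2})$. By Fubini's theorem, both
$$
\int_0^\infty e^{-r}T(r)\,dr\qquad\text{and}\qquad\int_0^\infty e^{-r}W(x+rd,d)\,dr-W(x,d)
$$
equal $\int_{(0,\infty)}(t-1)e^{-t}\omega(x+td,d)\,\nu_{x,d}(dt)$. Hence (15) gives
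$$
\mathbb ET(\tau)=\mathbb E[W(y,d)-W(x,d)]+O(h^{5/2}).
$$

*Changing the direction.* Now let $D(t)=F(y+td^+)-F(y+td)$ and $q(t)=e^{-t}\omega(y+td^+,d^+)$. Then $D'(0)=O_a(h^2)$ and $D(t)=O_a(h^2t)$. Integrating by parts twice,
$$
\begin{aligned}
W(y,d^+)-W(y,d)={}&-q(0)D'(0)+\int_0^\infty q''D\,dt\\
&+\int_{(0,\infty)}e^{-t}\bigl[\omega(y+td^+,d^+)-\omega(y+td,d)\bigr]\nu_{y,d}(dt).
\end{aligned}
$$
The first two terms are $O_a(h^2N^+/\Lambda)$ by (18). The last is $O_a(h^2N(y,d)/\Lambda)$, by the Lipschitz property of $\omega$ and $(1+t)e^{-t}\lesssim\kappa(t)$. By (19), the total is $O_a(\Delta)$.

Combining the three steps gives
$$
\mathbb ES^{\rm large}=W_{k+1}-W_k+O\bigl(h^2\bar N_k/\Lambda+h^{5/2}\bigr).
$$
Together with (20), this proves Lemma 3.5. ∎

## Appendix D. Proof of the lower bound for random steps

Let $p_i$ be the $i$th coordinate vector minus $(1,\ldots,1)/n$. In this appendix, $F(x)=\max_i\langle p_i,x\rangle\ge0$, and $B$ and $J$ are defined from this $F$. Then $f=F+\frac12\|\cdot\|^2$ and $x^*=0$.

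The value $G=2$ only changes the constants in Lemmas 3.2–3.3 and in (14)–(15). Identity (16) also applies, since its proof uses only that $F$ is convex and Lipschitz.

Let $i_k$ be the index of the largest coordinate of $x_k$, which is almost surely unique. With $\theta=\alpha/(1+\alpha)$ and $p=p_{i_{k+1}}$, the update is
$$
y=x+\theta(v-x),\qquad v^+=(1-\theta)v-\theta p .
$$
Set
$$
\eta=\frac1K\sum_{k=K}^{6K}\mathbb Ef(x_k)+K^{-3/2}.
$$

### D.1 The objective controls the energy

Direct substitution gives
$$
\langle y,v^+\rangle=(1-\theta)^2\langle x,v\rangle+\theta(1-\theta)\|v\|^2-\theta F(y).
$$
Here $\theta F(y)=\theta F(x)+\varrho$ and $\mathbb E[\theta(1-\theta)]\gtrsim h$. Write $P_k=\mathbb E\langle x_k,v_k\rangle$. Young's inequality and $\|x\|^2\le2f(x)$ give, for $K\le k\le6K$,
$$
c\,\mathbb E\|v_k\|^2\le K(P_{k+1}-P_k)+C\,\mathbb Ef(x_k)+CK^{-3/2}.
$$
Multiply by $\zeta_k^2$, where $\zeta_k=\min\{1,(k-K)/K,(6K-k)/K\}$, and sum by parts. We have $K|\zeta_{k-1}^2-\zeta_k^2|\le2\zeta_k+1/K$ and $P_k=O(1/K)$. Thus, by the Cauchy–Schwarz inequality, $Y=\sum\zeta_k^2\,\mathbb E\|v_k\|^2$ satisfies
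$$
Y\lesssim K\eta+\sqrt{K\eta\,Y}+1/K.
$$
Hence $Y\lesssim K\eta$, and so
$$
\sum_{k=2K}^{5K}e_k\lesssim K\eta .
\tag{21}
$$
Choose $K'\in[4K,5K]$ with $e_{K'}\lesssim\eta$.

### D.2 Changes of the largest coordinate add energy

Let $\mathcal H_k=F(x_k)+\frac12\|v_k\|^2$. The update gives
$$
\mathcal H_{k+1}-\mathcal H_k=-\theta\langle p,x\rangle-\theta\|v\|^2-B+\tfrac{\theta^2}2\|v+p\|^2
\ge-2\alpha\mathcal H_k-B+\tfrac12h^2a^2\|p\|^2+\varrho .
$$
Define
$$
\Gamma_k(t)=F(x_k+td_k)-\langle p_{i_k},x_k+td_k\rangle,\qquad
R_k=\int_1^\infty e^{-t}\min\{1,\Gamma_k(t)/h_k^2\}\,dt .
$$
The function $\Gamma_k$ is convex and nonnegative, and $\Gamma_k(0)=0$.

For $i\ne j$, we have $\langle p_i,p_j\rangle=\|p_i\|^2-1$. Therefore, for every $u\in\mathbb R^n$ and $\lambda\ge0$,
$$
F(u+\lambda p)=F(u)+\lambda\|p\|^2-\min\{\lambda,F(u)-\langle p,u\rangle\}.
$$
Since $g=p+y$, (14) gives $d=d^++h^2ap+\varrho$. It follows that
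$$
J(y,d)=J_{k+1}+h^2a\|p\|^2-\int_0^\infty e^{-t}\min\{h^2at,\Gamma_{k+1}(t)\}\,dt+\varrho .
$$
Now use (16). The terms containing $\|p\|^2=1-1/n$ cancel, because $\mathbb Ea=\frac12\mathbb Ea^2$. We obtain
$$
\mathbb E[\mathcal H_{k+1}+J_{k+1}]-\mathbb E[\mathcal H_k+J_k]\ge-2he_k+h_{k+1}^2\,\mathbb E[\min\{1,a\}R_{k+1}]-O(h^{5/2}).
$$
By (6), $\mathbb E[\min\{1,a\}R_{k+1}]\ge c\,\mathbb ER_{k+1}-C\sqrt{I_k}$. Sum over $2K\le k<K'$, and use (5), (21), $e_{K'}\lesssim\eta$ and $\mathbb E|J_k|=O(K^{-3/2})$. This gives
$$
\sum_{k=2K+1}^{K'}\mathbb ER_k\lesssim K^2\eta+\sqrt{Kn\log K}.
\tag{22}
$$

### D.3 The largest coordinate must change often

Put $L=(K/n)^{1/3}$ and $\ell=L/K$. Then $\ell\ge h_k$ for $k\ge2K$. Let $\pi$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$, and let $\bar\pi(t)=t-\pi(t)$. Define
$$
V_k=v_k^{(i_k)}+\sum_{l\ne i_k}\bar\pi\bigl(v_k^{(l)}\bigr).
$$
Then $\mathbb E|V_k|\le\sqrt n\,\mathbb E\|v_k\|\lesssim\sqrt{n/K}$ for $k\ge K$. We pass from $V_k$ to $V_{k+1}$ in two stages.

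First change the index from $i=i_k$ to $j=i_{k+1}$, keeping $v$ fixed. This adds $\pi(v^{(j)})-\pi(v^{(i)})$. We have $\Gamma_k'(\tau)\ge0$ and
$$
\Gamma_k'(\tau)=h\bigl(v^{(j)}-v^{(i)}+x^{(i)}-x^{(j)}\bigr)\ge h\bigl(v^{(j)}-v^{(i)}\bigr).
$$
So the increase is at most $2\ell\min\{1,\Gamma_k'(\tau)/h^2\}$. Convexity gives $\Gamma_k'(t)\le\Gamma_k(t+1)$. By (15), the expected increase is at most $C\ell(\mathbb ER_k+h)$.

Next replace $v$ by $v^+$. Coordinate $j$ changes by at most $-\theta/2+\theta|v^{(j)}|$. The function $\bar\pi$ is $1$-Lipschitz and vanishes on $[-\ell,\ell]$. Hence the term with index $l\ne j$ increases by at most
$$
\theta|v^{(l)}|+\frac\theta n\,\mathbf 1\{|v^{(l)}|+\theta/n>\ell\}\le\theta|v^{(l)}|+\frac{\theta}{n\ell}\Bigl(|v^{(l)}|+\frac\theta n\Bigr).
$$
The second stage therefore adds at most
$$
-\frac\theta2+\theta\sqrt n\,\|v\|+\frac{\theta\|v\|}{\ell\sqrt n}+\frac{\theta^2}\ell .
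$$

Sum both stages over $2K<k\le K'$. We have $\sum\mathbb E\theta\gtrsim1$ and $\sum\mathbb E\theta^2\lesssim1/K$. Lemma 3.3 and (21) give $\sum\mathbb E[\theta\|v\|]\lesssim\min\{K^{-1/2},\sqrt\eta\}$. Using (22), we find
$$
1\lesssim\ell\bigl(K^2\eta+\sqrt{Kn\log K}\bigr)+\sqrt{\frac nK}+\frac1\ell\sqrt{\frac\eta n}+\frac1{K\ell}.
$$
With $\beta=\eta KL=\eta K^{4/3}n^{-1/3}$, this becomes
$$
1\lesssim\beta+\sqrt\beta+\sqrt{(\log K)/L}.
$$
If $K\ge Cn\log^3K$ with $C$ large, the last term can be absorbed, so $\beta\gtrsim1$. The term $K^{-3/2}$ in $\eta$ contributes at most $K^{-1/6}$ to $\beta$ and can also be absorbed. This proves Theorem 4.1. ∎

## Appendix E. Proof of the lower bound for deterministic steps

### E.1 A rotating trajectory

Identify $\mathbb R^4$ with $\mathbb C^2$. Use the frequency $\Omega=20$ in the first component and $\Omega=20\sqrt2$ in the second. In each component, put $A=16/\Omega^2$ and
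$$
\bar x_m=r_me^{i\Omega\sqrt m},\qquad r_m=A(m^{-1}+m^{-3/2}).
$$
Define $\bar v_k=\bar x_{k+1}+(\bar x_{k+1}-\bar x_k)/h_k$, and define $u_{k+1}$ by
$$
(1+h_k)\bar v_{k+1}=\bar v_k-h_ku_{k+1}.
$$
Then $(\bar x_k,\bar v_k)$ follows (1) for $f=H+\frac12\|\cdot\|^2$, provided that $\nabla H(\bar x_m)=u_m$. Eliminating $\bar v$ gives
$$
-u_m=\bar x_m+\frac{(m+1)^2}4(\bar x_{m+1}-2\bar x_m+\bar x_{m-1})+\frac{5m+11}4(\bar x_{m+1}-\bar x_m).
$$

The $l$th derivative of $t^{-q}e^{i\Omega\sqrt t}$ is $O(t^{-q-l/2})$. For $X(t)=t^{-1}e^{i\Omega\sqrt t}$,
$$
X'=\Bigl(\frac{i\Omega}{2\sqrt t}-\frac1t\Bigr)X,\qquad
X''=\Bigl(-\frac{\Omega^2}{4t}-\frac{5i\Omega}{4t^{3/2}}+\frac2{t^2}\Bigr)X .
$$
Taylor expansion therefore gives, in each component, $u_m=e^{i\Omega\sqrt m}(\beta_m+i\epsilon_m)$ with
$$
\beta_m=1+m^{-1/2}+O(1/m),\qquad\epsilon_m=-\frac5{\Omega\sqrt m}+O(1/m).
$$
For large $m$, we have $\beta_m\ge1$ and $\epsilon_m^2\le1/(15m)$.

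### E.2 Convex interpolation

In each component, let $\rho(r)=r+\frac23A^{-1/2}r^{3/2}$. Then $\rho'(r_m)=\beta_m+O(1/m)$. Let $H_m$ be the sum of $\rho(r_m)$ over the two components. We claim that, for some $k_0$ and all distinct $m,j\ge k_0$,
$$
D_{mj}:=H_m-H_j-\langle u_j,\bar x_m-\bar x_j\rangle\ge c\,m^{-19/10}\|u_m-u_j\| .
\tag{23}
$$

Let $\phi\in[-\pi,\pi]$ equal $\Omega(\sqrt m-\sqrt j)$ modulo $2\pi$. One component contributes to $D_{mj}$ the amount
$$
\bigl[\rho(r_m)-\rho(r_j)-\rho'(r_j)(r_m-r_j)\bigr]+O\Bigl(\frac{|r_m-r_j|}j\Bigr)+r_m\bigl[\beta_j(1-\cos\phi)-\epsilon_j\sin\phi\bigr].
$$
The first bracket is nonnegative. Since $1-\cos\phi\ge\phi^2/5$, the last bracket is at least $\phi^2/10-1/(6j)$. Put $p=\min\{m,j\}$.

*Distant indices: $|m-j|\ge p^{4/5}$.* Here $|r_m-r_j|\gtrsim p^{-6/5}$, and $\rho''\gtrsim p^{1/2}$ between the two radii. The first bracket is thus at least $cp^{-19/10}$, while all negative terms are $O(p^{-2})$. Since the $u_m$ are bounded, (23) follows for large $k_0$.

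*Close indices: $|m-j|<p^{4/5}$.* Now $|r_m-r_j|/j=O(p^{-11/5})$. The number $t=\sqrt m-\sqrt j$ satisfies $1/(3\sqrt j)\le|t|\le p^{3/10}$. Let $\phi_1,\phi_2$ be the two angles, and put $\Phi=\max\{|\phi_1|,|\phi_2|\}$.

If $|20t|\le\pi$, then $\Phi\ge6/\sqrt j$. Otherwise, write $20t=2\pi q_1+\phi_1$ and $20\sqrt2\,t=2\pi q_2+\phi_2$, with integers $q_1\ne0$ and $q_2$. Since $|2q_1^2-q_2^2|\ge1$,
$$
|\sqrt2\,\phi_1-\phi_2|=2\pi|\sqrt2\,q_1-q_2|\gtrsim1/|q_1|\gtrsim p^{-3/10}.
$$
Again $\Phi\ge6/\sqrt j$ when $k_0$ is large.

The radius in the second component is half the radius $r_m^{(1)}$ in the first. Consequently,
$$
D_{mj}\ge r_m^{(1)}\Bigl(\frac{\Phi^2}{20}-\frac1{4j}\Bigr)-O(p^{-11/5})\gtrsim\frac{\Phi^2}m\gtrsim m^{-3/2}\Phi .
$$
Also $\|u_m-u_j\|\lesssim\Phi+j^{-1/2}\lesssim\Phi$. This proves (23).

Define the convex Lipschitz function
$$
H(x)=\sup_{j\ge k_0}\{H_j+\langle u_j,x-\bar x_j\rangle\}.
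$$
By (23), $H$ equals its $m$th affine piece on the ball of radius $cm^{-19/10}$ around $\bar x_m$. By continuity, $H(0)=\lim H_m=0$.

### E.3 An open set of starting states

Suppose that $(x_{k_0},v_{k_0})$ is within distance $\varepsilon$ of $(\bar x_{k_0},\bar v_{k_0})$. As long as $\nabla H(x_k)=u_k$, the vector $(k+2)(k+3)(v_k-\bar v_k)$ is constant. At each step, $(k+2)(k+3)(x_k-\bar x_k)$ changes by $h_k$ times this constant. Hence
$$
\|x_k-\bar x_k\|\lesssim\varepsilon k_0^2\,\frac{\log k}{k^2}.
$$
For small $\varepsilon$, induction shows that every $x_k$ with $k\ge k_0$ lies in the interior of the corresponding ball. Then, for large $k$,
$$
f(x_k)-f(x^*)\ge f(x_k)-f(0)\ge H_k-O(k^{-19/10})\ge c/k .
$$

It remains to reach this neighborhood from time zero. Fix a Borel selection of $\partial f$. As in Appendix A, each step is a bijection that multiplies volume by a positive constant. The starting states that enter the open $\varepsilon$-neighborhood at time $k_0$ therefore form a set of positive measure. For almost all of them, $f$ is differentiable at the first $k_0$ query points. Choose one such state.

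At a point of differentiability of a convex function, all subgradients at nearby points are close to the gradient. Hence every starting state sufficiently close to the chosen one also enters the neighborhood at time $k_0$, whichever subgradients are used. These states form the required open set $\mathcal U$. This proves Theorem 4.3. ∎
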